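# Recovering Hidden Fields from Spatiotemporal Data: A Pointwise Takens Theorem for Generic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression methods for discovering partial differential equations (PDEs) usually assume that every field is measured. This paper asks what survives when most fields are hidden. We consider translation-invariant evolution systems with $N$ fields in $d$ space dimensions, perturbed by a polynomial dictionary of sufficiently high degree that includes first derivatives. For almost every coefficient vector, finitely many derivatives of **one** field at a point determine all $N$ fields at that point. This holds for every smooth solution, without attractors, boundary conditions or well-posedness. For polynomial systems, the observed field then obeys an exact closed local equation, with Hölder continuous right-hand side, on every family of solutions with bounded derivatives. For semilinear systems with a generic constant principal part, we also find the exact number of fields needed for smooth reconstruction. For almost every coefficient vector, $d+1$ fields suffice, however large $N$ is. If at most $d$ fields are observed, at least one is hidden, and a uniform steady state exists, then no pointwise formula has Hölder exponent above $1/2$. The derivative order and the degree threshold are finite, but we give no explicit bounds for them.

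## 1. Introduction

An experiment rarely records all the variables of the law that governs it. Voltage is imaged while ion channels stay hidden, and one chemical species is seen while others react with it. Anyone who seeks a PDE for such data must first know whether the measured fields satisfy a local equation at all.

Data-driven discovery starts from a model
$$u_t=f(u,\partial_xu,\partial_x^2u,\dots),\qquad u(x,t)\in\mathbb R^N,\quad x\in\mathbb R^d, \tag{1}$$
expands $f$ in a dictionary, and selects terms by sparse regression (Rudy et al., 2017; Schaeffer, 2017). Yuan et al. (2019) do this by sparse Bayesian learning, and recover equations from small space-time windows. Their dictionary is built from derivatives of the whole state, and unobservable variables are the first open problem in their conclusion. Numerical work suggests that local patches of data can stand in for the missing state (Parlitz and Merkwirth, 2000; Lu et al., 2021). To our knowledge, no general theorem for nonlinear PDEs supports this.

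Existing theory is of two kinds. The first is embedding theory. For a generic finite-dimensional system, finitely many delays or derivatives of one output determine the state (Takens, 1981; Aeyels, 1981; Sauer et al., 1991; see Gauthier and Kupka, 1996, for systems with inputs). The extensions to PDEs work on a finite-dimensional invariant set (Kukavica and Robinson, 2004; Robinson, 2005; Peitz et al., 2023). They require more measurements as the dimension of that set grows, and they do not cover solutions outside it.

The second kind is algebraic. For linear constant-coefficient systems, local observability is a rank condition at complex frequencies (Oberst, 1990; Shankar, 2014). Generic overdetermined linear operators with variable coefficients have differential left inverses (Gromov, 1986, §2.3.8). For a given nonlinear model, differential elimination produces input-output equations (Byrne et al., 2024). These relations are implicit, and solving them can introduce denominators that vanish along particular solutions.

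Our purpose is to prove an embedding theorem for PDEs that is pointwise and valid for all smooth solutions. The contributions are the following.

1. **One field determines the state.** For almost every coefficient vector in a sufficiently rich dictionary, finitely many derivatives of $u_1$ at a point determine $u$ there (Theorem 1).
2. **Smooth reconstruction has threshold $d+1$.** Consider semilinear systems with a generic constant principal part. With $d+1$ observed fields, the observation map is an injective immersion for almost every coefficient vector (Theorem 2). With fewer, Lipschitz reconstruction of the hidden fields fails at every uniform steady state (Theorem 3). The number $d+1$ comes from the linear rank condition above. What is new is that non-constant solutions of the nonlinear system create no further obstruction.
3. **The observed fields obey a closed local equation.** This holds on families of solutions with bounded derivatives, under Theorem 1 for polynomial systems and under Theorem 2 in general (Corollary 1).
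4. **The genericity can be moved to the sensor.** Fix a semilinear equation with elliptic principal part and at most countably many uniform steady states. Then one generic scalar function of $u$ and its derivatives is enough (Theorem 4).

The main difficulty is translation invariance. A perturbation of $f$ reaches a solution only through the values of $(u,\partial_xu,\dots)$. Along a traveling wave or a similarly degenerate solution, these values depend on only $r<d+1$ variables. The perturbation then supplies about $K^r$ conditions at order $K$, against about $K^d$ unknown Taylor coefficients, so the usual transversality count fails. We show that the degeneracy also restricts the solution: once the perturbation is fixed, its variations have growth only $K^{r-1}$. Two tools are borrowed. We measure growth by modules of differentials (Johnson, 1969), and we express genericity as algebraic independence of Taylor coefficients (Le Gal, 2010).

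Section 2 sets up the framework, Section 3 proves the results, and Section 4 gives examples. Section 5 discusses limitations. Two auxiliary lemmas are proved in the Appendix.

### 1.1 Notation

We write $j^nu=(\partial_x^\alpha u)_{|\alpha|\le n}$ for the spatial $n$-jet and $J^n$ for the real vector space of such jets. Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. A *solution* is a smooth solution on any open subset of $\mathbb R^{d+1}$. A family of solutions is *bounded* if, for each $n$, $j^nu$ is bounded uniformly over the family.

## 2. A Jet Framework for Partially Observed PDEs

### 2.1 Model Specification

Fix integers $d\ge1$, $1\le p<N$ and $1\le\ell<q$, and put $M=\dim J^\ell$. We study
$$u_t=A(\partial_x)u+f(j^\ell u),\qquad f=f_0+\sum_i\theta_i\Phi_i,\qquad y=Cu:=(u_1,\dots,u_p). \tag{2}$$
Here $A(\xi)=\sum_{|\alpha|=q}A_\alpha\xi^\alpha$ has constant real $N\times N$ coefficients, and $f_0:\mathbb R^M\to\mathbb R^N$ is smooth. The dictionary $\{\Phi_i\}$ consists of all monomials on $\mathbb R^M$ of degree at most $D$, placed in each of the $N$ components. **We allow $A=0$.** Taking $A=0$ and $q=\ell+1$ gives an arbitrary, fully nonlinear system (1) of order $\ell$.

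We assign to $\partial_t^b\partial_x^\beta$ the *order* $qb+|\beta|$. Using (2) to remove time derivatives defines a smooth *observation map* on $J^K$,
$$Y_K(j^Ku)=\big(\partial_t^b\partial_x^\beta y\big)_{qb+|\beta|\le K}.$$
Since $\ell<q$, its entries of order $n$ have the form
$$\partial_t^b\partial_x^\beta y=\partial_x^\beta\,CA(\partial_x)^bu+(\text{a smooth function of }j^{n-1}u). \tag{3}$$

A *formal solution* over a field $k$ of characteristic zero consists of $A$, $z\in k^M$, $F\in k[[Z_1,\dots,Z_M]]^N$ and $u\in k[[x,t]]^N$ such that
$$u_t=A(\partial_x)u+F(\varphi),\qquad \varphi:=j^\ell u-j^\ell u(0),\qquad j^\ell u(0)=z. \tag{4}$$
Every $w\in J^K$ with $K\ge\ell$ is the jet at the origin of a real formal solution, where $F$ is the Taylor series of $f$ at $z$. To see this, take polynomial initial data with jet $w$ and solve recursively in powers of $t$. The Taylor coefficients of $Cu$ then give $Y_K(w)$.

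We call $z$ *steady* if $z=(u_*,0,\dots,0)$ and $F(0)=0$. If $u$ is constant, then $z$ is steady.

### 2.2 Generic Formal Solutions

Our statements about almost every $\theta$ rest on a dimension count.

**Lemma 1.** *Let $\Omega\subset\mathbb R^n$ be open. Let $\pi(\omega)$ and $\lambda(\omega,\theta)$ be smooth maps into Euclidean spaces, with $\theta\mapsto\lambda(\omega,\theta)$ affine and onto for each $\omega\in\Omega$. Let $B$ be a semialgebraic set of pairs $(\pi,\lambda)$ whose fiber over every $\pi$ has codimension greater than $n$. Then, for almost every $\theta$, no $\omega\in\Omega$ satisfies $(\pi(\omega),\lambda(\omega,\theta))\in B$.*

Below, $\lambda$ lists Taylor coefficients of degree at most some $m$, at one point or at two distinct points. By Hermite interpolation, the surjectivity hypothesis holds once $D\ge2m+1$. This is the source of the threshold $D_0$ in the theorems.

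**Definition 1.** A *coincidence problem* has three countable groups of variables: parameters $\pi$, free coefficients $\lambda=(\lambda_j)$, and unknowns. It is a sequence of conditions $P_1,P_2,\dots$ with $P_{K+1}\Rightarrow P_K$. Each $P_K$ is semialgebraic over $\mathbb Q$ and involves finitely many variables. A *generic solution* is an assignment in a real closed field that satisfies every $P_K$, and in which all but finitely many $\lambda_j$ are algebraically independent over $\mathbb Q(\pi)$.

In our applications, $P_K$ says that certain power series identities hold up to order $K$, together with a side condition independent of $K$.

**Lemma 2.** *Suppose a coincidence problem has no generic solution. Then for each $n$ there is $K$ such that, for every real $\pi$, the set of real $\lambda$ for which $P_K$ can be solved in real unknowns has codimension greater than $n$.*

Both lemmas are proved in the Appendix.

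A generic solution in a field $k$ can be differentiated with respect to its free coefficients. Extend the independent $\lambda_j$ to a maximal independent subfamily. The finitely many remaining coefficients are algebraic over $\mathbb Q(\pi)$ and finitely many members of that subfamily. Discarding those members leaves a cofinite index set $I$ such that $(\lambda_j)_{j\in I}$ is independent over $\mathbb Q(\pi,(\lambda_j)_{j\notin I})$.

In characteristic zero, derivations extend to every field extension. So for each $j\in I$ there is a derivation $\delta_j$ of $k$ with
$$\delta_j\pi=0,\qquad\delta_j\lambda_j=1,\qquad\delta_j\lambda_{j'}=0\quad(j'\ne j).$$
Let $\mathbb F$ be the fraction field of $k[[x,t]]$. Each $\delta_j$ acts on power series coefficientwise, extends to $\mathbb F$, and commutes with $\partial_x$ and $\partial_t$. The *variation* of $g\in\mathbb F$ is
$$\dot g=(\delta_jg)_{j\in I}\in\mathbb F^I.$$
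The dot never denotes a time derivative.

### 2.3 Modules of Variations

The space $\mathbb F^I$ is a left module over the ring $\mathcal D=\mathbb F[\partial_x,\partial_t]$ of differential operators. Filter $\mathcal D$ by the order of Section 2.1. Its graded ring is the commutative polynomial ring $S=\mathbb F[\xi,\tau]$.

Let $\mathcal Q$ be a finitely generated $\mathcal D$-module with a good filtration. Write $\operatorname{Ch}\mathcal Q\subset\overline{\mathbb F}^{\,d+1}$ for the support of $\operatorname{gr}\mathcal Q$, and put $\dim\mathcal Q=\dim\operatorname{Ch}\mathcal Q$. We use the following standard facts (Hotta et al., 2008, Appendix D, together with the Hilbert–Serre theorem).

- **(F1)** $\operatorname{Ch}\mathcal Q$ does not depend on the good filtration. For a submodule $\mathcal Q'$, it equals $\operatorname{Ch}\mathcal Q'\cup\operatorname{Ch}(\mathcal Q/\mathcal Q')$. The derivatives of order at most $n$ of a finite generating set span a space of $\mathbb F$-dimension $O(n^{\dim\mathcal Q})$.
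- **(F2)** Let $\mathfrak p\subset S$ be a prime ideal with $\dim S/\mathfrak p=r$. On modules of dimension at most $r$, the length of $(\operatorname{gr}\mathcal Q)_{\mathfrak p}$ is finite, independent of the good filtration, and additive in exact sequences.
- **(F3)** Suppose $\mathcal Q$ has $N$ generators, placed in degree zero, that satisfy some differential relations. Then $\operatorname{gr}\mathcal Q$ is a quotient of $S^N$ modulo the leading symbols of those relations. Hence at each point of $\operatorname{Ch}\mathcal Q$ these symbols have a common null vector $a\neq0$.

We identify $V=(V_x,V_t)\in\mathbb F^{d+1}$ with the vector field $V_x\cdot\partial_x+V_t\partial_t$. Since $q\ge2$, its symbol $\sigma_V$ is $V_t\tau$ if $V_t\ne0$, and $V_x\cdot\xi$ otherwise.

If $V$ ranges over a subspace of codimension $r$, the common zeros of the $\sigma_V$ form a linear space of dimension $r$. This space contains the $\tau$-axis if all $V_t$ vanish, and lies in $\{\tau=0\}$ otherwise.

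## 3. Theoretical Guarantees

We first describe the variations of one generic formal solution, and then derive the reconstruction theorems.

### 3.1 Rigidity of Generic Formal Solutions

Consider a generic solution that includes a **non-constant** formal solution (4). Assume that $A$ and $z$ are parameters and that the coefficients of $F$ are free coefficients.

Let $\nabla\varphi$ be the $M\times(d+1)$ Jacobian of $\varphi$ in $(x,t)$. Its rank $r\ge1$ over $\mathbb F$ is called the *rank of $u$*. Put
$$\Sigma=\{\sigma_V=0\text{ for all }V\in\ker\nabla\varphi\}.$$
This is a linear space of dimension $r$. Let $\mathfrak p$ be its ideal, which is generated by the $\sigma_V$, and let $\mu$ be the length in (F2). We call a finitely generated module *small* if its dimension is less than $r$.

For $1\le i\le N$ and $\gamma\in\mathbb N^M$, define
$$\eta_{i,\gamma}=\big((\partial_Z^\gamma\,\delta_jF_i)(\varphi)\big)_{j\in I},\qquad\eta_i=\eta_{i,0}.$$
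For every vector field $X$, the chain rule gives
$$X\eta_{i,\gamma}=\sum_{s=1}^M(X\varphi_s)\,\eta_{i,\gamma+1_s}, \tag{5}$$
where $1_s$ is the $s$-th unit multi-index. Applying the $\delta_j$ to (4) gives
$$\partial_t\dot u-A(\partial_x)\dot u-F'(\varphi)j^\ell\dot u=\eta. \tag{6}$$
Put $\mathcal U=\sum_i\mathcal D\dot u_i$, $\mathcal E_i=\mathcal D\eta_i$ and $\mathcal E=\sum_i\mathcal E_i$. By (6), $\mathcal E\subset\mathcal U$. Let $\mathcal N$ be the $\mathbb F$-span of all $\eta_{i,\gamma}$ with $i\ge2$. It is a $\mathcal D$-module by (5).

**Lemma 3.**

1. *The $\eta_{i,\gamma}$ are linearly independent over $\mathbb F$. Let $\tilde u$ be a second non-constant formal solution within the same generic solution. Suppose that either $\tilde F$ has its own free coefficients, or $\tilde F=F$, $\tilde z=z$ and $\tilde u\ne u$. Then the $\eta_{i,\gamma}$ and $\tilde\eta_{i,\gamma}$ together are linearly independent.*
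2. *$\operatorname{Ch}\mathcal E_i=\Sigma$, $\mu(\mathcal E_i)=1$ and $\mu(\mathcal E)=N$.*
3. *If $\psi\in\mathbb F^M\setminus\operatorname{im}\nabla\varphi$, then the module generated by $\zeta=\sum_s\psi_s\eta_{1,1_s}$ modulo $\mathcal E_1+\mathcal N$ is not small.*

**Proof.** (1) Suppose $\sum c_{i,\gamma}\eta_{i,\gamma}=0$. For all monomials $P$ of degree at least some $m$, the index of the coefficient of $P$ in $F_i$ belongs to $I$. That coordinate of the relation reads $\sum_\gamma c_{i,\gamma}(\partial^\gamma P)(\varphi)=0$. By linearity, this holds for all $P$ in the ideal $(Z)^m\subset\mathbb F[Z]$.

The point $\varphi\in\mathbb F^M$ is nonzero. By the Chinese remainder theorem, such $P$ realize every finite jet at $\varphi$, so all $c_{i,\gamma}$ vanish.

If $\tilde F$ has its own coefficients, the two families are supported on disjoint subsets of $I$. If $\tilde F=F$, apply the same argument at the two distinct nonzero points $\varphi$ and $\tilde\varphi$.

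(2) Choose vector fields $X_1,\dots,X_r$ with $X_1\varphi,\dots,X_r\varphi$ independent, and put $L_j=\sum_s(X_j\varphi_s)Z_s$. Identify $\eta_{i,\gamma}$ with the monomial $Z^\gamma$. By (5), the top-degree part of $X^\kappa\eta_i=X_1^{\kappa_1}\cdots X_r^{\kappa_r}\eta_i$ is $L_1^{\kappa_1}\cdots L_r^{\kappa_r}$. These elements are therefore independent, and (F1) gives $\dim\mathcal E_i\ge r$.

Every $V\in\ker\nabla\varphi$ kills $\eta_i$, so $\operatorname{gr}\mathcal E_i$ is a quotient of $S/\mathfrak p$. Proper quotients of this domain have dimension less than $r$. Hence $\operatorname{gr}\mathcal E_i=S/\mathfrak p$. The sum defining $\mathcal E$ is direct by (1).

(3) Complete $X_1,\dots,X_r$ by a basis $V_1,V_2,\dots$ of $\ker\nabla\varphi$. The ordered monomials $X^\kappa V^\rho$ span $\mathcal D$ over $\mathbb F$, so the $X^\kappa\eta_1$ span $\mathcal E_1$.

The top-degree part of $X^\kappa\zeta$ is $L_0L_1^{\kappa_1}\cdots L_r^{\kappa_r}$, where $L_0=\sum_s\psi_sZ_s$ is independent of $L_1,\dots,L_r$. Thus the $X^\kappa\zeta$ are independent modulo $\mathcal E_1+\mathcal N$, and (F1) applies. ∎

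The next lemma shows that low rank restricts the variations. It holds whether the coefficients of $F$ are free or are parameters.

For $\nu\in\mathbb F^M$, write $\nu=(\nu_\alpha)_{|\alpha|\le\ell}$ with $\nu_\alpha\in\mathbb F^N$. Let $G(\xi)$ be the matrix with rows $\sum_{|\alpha|=\ell}\xi^\alpha\nu_\alpha^T$, where $\nu$ runs over a basis of the left kernel of $\nabla\varphi$. Put
$$\Xi=\{\xi\in\overline{\mathbb F}^{\,d}:\ G(\xi)\text{ is not injective}\}.$$

**Lemma 4.** *For each $V\in\ker\nabla\varphi$, the rows of $\sigma_VG(\xi)$ are relations in $\operatorname{gr}\mathcal U$. Moreover,*
$$\operatorname{Ch}\mathcal U\subset\Sigma\cup(\Xi\times\overline{\mathbb F}),\qquad\dim\Xi\le r-1.$$

**Proof.** Apply $\delta_j$ to $\nabla\varphi\,V=0$. This gives $V(\delta_j\varphi)+\nabla\varphi\,\delta_jV=0$. Multiplying by a left null vector $\nu^T$, we obtain
$$\nu^TV(j^\ell\dot u)=0.$$
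The top-order part of this relation is the corresponding row of $\sigma_VG(\xi)$. The first claim and the inclusion follow from (F3).

It remains to bound $\dim\Xi$. The equation $G(\xi)a=0$ says that the vector with entries $\xi^\alpha a$ for $|\alpha|=\ell$, and zero for $|\alpha|<\ell$, lies in $\operatorname{im}\nabla\varphi$. Since $\ell\ge1$, it lies in the subspace of $\operatorname{im}\nabla\varphi$ on which the entry $\alpha=0$ vanishes. This subspace has dimension $r-\operatorname{rank}\nabla u\le r-1$.

On pairs with $\xi\neq0$ and $a\ne0$, the map $(\xi,a)\mapsto(\xi^\alpha a)_{|\alpha|=\ell}$ has one-dimensional fibers. So the set of such pairs with $G(\xi)a=0$ has dimension at most $r$. Its projection onto $\Xi\setminus\{0\}$ has fibers of dimension at least one. Hence $\dim\Xi\le r-1$. ∎

In particular $\dim\mathcal U\le r$, so (F2) applies to all subquotients of $\mathcal U$.

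**Lemma 5 (Rigidity).** *The module $\mathcal U/\mathcal E$ is small. For every nonzero $c\in\mathbb F^N$, the module $\mathcal D(c^T\dot u)$ is not small.*

**Proof.** We begin with an observation.

> $(*)$ Let $\mathcal Q$ be a quotient of $\mathcal U$, and suppose that a polynomial monic in $\tau$ vanishes on $\operatorname{Ch}\mathcal Q$. If $\mu(\mathcal Q)=0$, then $\mathcal Q$ is small. If $\Sigma$ contains the $\tau$-axis, then $\mu(\mathcal Q)=0$.

Indeed, the polynomial has finitely many zeros over each $\xi$. So by Lemma 4, the part of $\operatorname{Ch}\mathcal Q$ outside $\Sigma$ has dimension less than $r$. Also, $\mu(\mathcal Q)=0$ exactly when $\Sigma\not\subset\operatorname{Ch}\mathcal Q$, and a monic polynomial cannot vanish on the whole $\tau$-axis.

Put $\mathcal Y=\mathcal D(c^T\dot u)$ and choose $i$ with $c_i\ne0$. By (6) and (F3), $(*)$ applies to $\mathcal U/\mathcal E$, with the polynomial $\det(\tau-A(\xi))$. It also applies to
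$$\mathcal Q_1=\mathcal U\Big/\Big(\mathcal Y+\sum_{i'\ne i}\mathcal E_{i'}\Big).$$
For this module, replace row $i$ of $\tau-A(\xi)$ by $c^T$. The resulting determinant has leading term $c_i\tau^{N-1}$.

We claim that
$$\mu(\mathcal U)\le N,\qquad\mu(\mathcal U/\mathcal Y)\le N-1. \tag{7}$$
If $\Sigma$ contains the $\tau$-axis, then $\mu(\mathcal U/\mathcal E)=\mu(\mathcal Q_1)=0$, and (7) follows from Lemma 3(2).

Otherwise $\Sigma$ is an $r$-dimensional subspace of $\{\tau=0\}$, so it is not contained in $\Xi\times\overline{\mathbb F}$. Some $N\times N$ minor of $G$ therefore lies outside $\mathfrak p$. By Lemma 4, every $\sigma_V$ kills $(\operatorname{gr}\mathcal U)_{\mathfrak p}$. This localization is thus a vector space over the residue field of $\mathfrak p$, spanned by $N$ elements. For $\mathcal U/\mathcal Y$, these elements satisfy the additional nonzero relation $c$. This proves (7).

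Since $\mathcal E\subset\mathcal U$ and $\mu(\mathcal E)=N$, we conclude that $\mu(\mathcal U)=N$. Hence $\mu(\mathcal U/\mathcal E)=0$, and $(*)$ shows that $\mathcal U/\mathcal E$ is small. Also $\mu(\mathcal Y)\ge1$, so $\mathcal Y$ is not small. ∎

### 3.2 Reconstruction from One Field

**Theorem 1.** *Let $p=1$ and $n\ge0$. There are integers $K$ and $D_0$, depending only on $d,N,\ell,q,n$, with the following property. For every $A$, every smooth $f_0$, every $D\ge D_0$ and almost every $\theta$, all $w,\tilde w\in J^K$ satisfy*
$$Y_K(w)=Y_K(\tilde w)\ \Longrightarrow\ w\text{ and }\tilde w\text{ agree up to order }n.$$
*In particular, for every solution of (2), the derivatives of $u_1$ of order at most $K$ at a point determine $u$ at that point. If $f_0$ is a polynomial, the exceptional $\theta$ lie in a proper algebraic subset.*

**Proof.** We use two coincidence problems. In both, the unknowns are the coefficients of two formal solutions $u,\tilde u$ with the same $A$, and we require $u_1=\tilde u_1$. The parameters are $A,z,\tilde z$.

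- In Problem I, $F$ and $\tilde F$ have separate free coefficients. The side condition is that $z\ne\tilde z$ and that $z,\tilde z$ are not both steady.
- In Problem II, $\tilde z=z$, and $\tilde F=F$ has free coefficients. The side condition is $j^nu(0)\ne j^n\tilde u(0)$.

Suppose one of them has a generic solution. The side conditions prevent $u$ and $\tilde u$ from both being constant. By symmetry, let $u$ have the larger rank $r\ge1$. By Lemma 5, $\mathcal Y=\mathcal D\dot u_1$ has dimension $r$.

If $\tilde u$ is constant, then its value is a parameter. Hence $\dot u_1=0$, a contradiction.

Otherwise $\mathcal Y\subset\mathcal U\cap\tilde{\mathcal U}$. By Lemma 3(1), $\mathcal E\cap\tilde{\mathcal E}=0$, so the natural map
$$\mathcal Y\longrightarrow\mathcal U/\mathcal E\ \oplus\ \tilde{\mathcal U}/\tilde{\mathcal E}$$
is injective. By Lemma 5, applied to each solution, both summands have dimension less than $r$. This is again a contradiction.

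So neither problem has a generic solution. Apply Lemmas 2 and 1, with $\omega=(z,\tilde z)$, $z\ne\tilde z$, for Problem I and $\omega=z$ for Problem II. We obtain $K\ge\max(n,\ell)$ and $D_0$ such that, for almost every $\theta$, neither $P_K$ has a real solution in which $F,\tilde F$ are the Taylor series of $f$ at $z,\tilde z$.

A pair $w,\tilde w$ violating the theorem would give such a solution, unless $z$ and $\tilde z$ are distinct steady points with the same first component. The candidates for such a pair have $2N-1$ coordinates and must satisfy the $2N$ equations $f(z)=f(\tilde z)=0$. Lemma 1 excludes them for almost every $\theta$.

If $f_0$ is a polynomial, the exceptional set is semialgebraic and null. It therefore lies in a proper algebraic subset. ∎

### 3.3 Smooth Reconstruction from $d+1$ Fields

To control errors, we also need the differential of $Y_K$ to be injective. For this we impose a condition on the principal part.

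**Assumption 1.** For all $\xi\in\mathbb C^d\setminus\{0\}$ and $\tau\in\mathbb C$, the submatrix of $\tau-A(\xi)$ with rows $2,\dots,N$ and columns $p+1,\dots,N$ is injective.

If $p\ge d+1$, this holds for all $A$ outside a proper algebraic subset. Indeed, by homogeneity we may normalize one coordinate of $\xi$ and one of a null vector $a$. The triples $(\xi,\tau,a)$ then have $N+d-p-1<N-1$ coordinates, and each imposes $N-1$ independent affine conditions on $A$.

At a steady $z$, write $F'(0)j^\ell e=B(\partial_x)e$, where $B(\xi)=\sum_{|\alpha|\le\ell}B_\alpha\xi^\alpha$. An *invisible mode* is a complex triple $(\xi,\tau,a)$ with
$$a\ne0,\qquad Ca=0,\qquad(\tau-A(\xi)-B(\xi))a=0. \tag{8}$$
By quantifier elimination, Assumption 1 and the solvability of (8) are Boolean combinations of polynomial equations over $\mathbb Q$ in $A$ and $B$. These formulas keep their meaning over every algebraically closed field of characteristic zero. We may therefore use them as side conditions.

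**Lemma 6.** *Let $p\ge d+1$ and $n\ge0$. Consider the coincidence problem consisting of (4) and*
$$e_t=A(\partial_x)e+F'(\varphi)j^\ell e,\qquad Ce=0, \tag{9}$$
*with parameters $A,z$, free coefficients those of $F$, and unknowns $u,e$. Impose the side conditions that $j^ne(0)\ne0$, that $A$ satisfies Assumption 1, and that there is no invisible mode if $z$ is steady. This problem has no generic solution.*

**Proof.** Suppose it has one. If $u$ is constant, then $z$ is steady and (9) has constant coefficients. Its symbol is injective at every point of $\bar k^{d+1}$. By the Nullstellensatz, its maximal minors generate the unit ideal, so it has a polynomial left inverse. Hence $e=0$, a contradiction. So $u$ has rank $r\ge1$.

*Step 1: $\ker\nabla y=\ker\nabla\varphi$.* Suppose instead that $\operatorname{rank}\nabla y<r$. Since $r\le d+1\le p$, the rows of $\nabla y$ are dependent. Choose a relation $c^T\nabla y=0$ with minimal support and with one entry equal to $1$. For $X\in\ker\nabla y$ and any vector field $W$,
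$$0=X(c^TWy)=(Xc)^TWy+c^T[X,W]y=(Xc)^TWy.$$
Thus $Xc$ is a relation with smaller support, and so $Xc=0$.

Applying $\delta_j$ to $\nabla y\,X=0$ and multiplying by $c^T$ gives $c^TX\dot y=0$. Hence $X(c^T\dot y)=0$ for all $X\in\ker\nabla y$. By (F3),
$$\dim\mathcal D(c^T\dot y)\le\operatorname{rank}\nabla y<r,$$
which contradicts Lemma 5.

*Step 2: $\psi:=j^\ell e$ is not in $\operatorname{im}\nabla\varphi$.* If $\psi=X\varphi$, then $Xy=Ce=0$. Step 1 then gives $\psi=0$, whereas $e\ne0$.

*Step 3.* Applying the $\delta_j$ to (9) gives $C\dot e=0$ and
$$\partial_t\dot e-A(\partial_x)\dot e-F'(\varphi)j^\ell\dot e=F''(\varphi)[\psi,j^\ell\dot u]+\Big(\sum_s\psi_s\eta_{i,1_s}\Big)_{i=1}^N. \tag{10}$$
Work modulo $\mathcal U+\mathcal N$. Rows $2,\dots,N$ of (10) become homogeneous. Together with $C\dot e=0$, their leading symbols have no common null vector when $(\xi,\tau)\ne0$. This follows from Assumption 1 if $\xi\neq0$, and is immediate if $\xi=0$.

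So the image of $\sum_i\mathcal D\dot e_i$ is small. By the first row of (10), it contains the image of the element $\zeta$ of Lemma 3(3).

Finally, $(\mathcal U+\mathcal N)/(\mathcal E_1+\mathcal N)$ is a quotient of $\mathcal U/\mathcal E$, so it is small. By (F1), $\zeta$ generates a small module modulo $\mathcal E_1+\mathcal N$. This contradicts Lemma 3(3). ∎

**Theorem 2.** *Let $p\ge d+1$, and let $A$ satisfy Assumption 1. There are $K$ and $D_0$, depending only on $d,N,\ell,q,p,A$, such that the following holds for every smooth $f_0$, every $D\ge D_0$ and almost every $\theta$. The map $Y_K$ is an injective immersion on all of $J^K$. Consequently, on each compact subset of $J^K$ it has a left inverse that is the restriction of a smooth map.*

**Proof.** We first reduce to a fixed finite order, as in the theory of complex-elliptic operators (Smith, 1970). For complex $\xi\ne0$, the subspace $\bigcap_b\ker CA(\xi)^b$ is invariant under $A(\xi)$. By Assumption 1 it contains no eigenvector, so it is zero.

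Hence the graded quotient of $\mathbb C[\xi]^N$ by the rows of all $CA(\xi)^b$ is supported at the origin. It therefore vanishes in all degrees above some $n_0$. So for $n>n_0$, the linear terms in (3) determine all spatial derivatives of $u$ of order $n$. Induction on the order gives two facts for every $K\ge n_0$:

- If $Y_K(w)=Y_K(\tilde w)$ and $w,\tilde w$ agree up to order $n_0$, then $w=\tilde w$.
- If a null vector of $Y_K'(w)$ vanishes up to order $n_0$, then it is zero.

Injectivity now follows from Theorem 1 with $n=n_0$.

Next, the normalized triples in (8) with $Ca=0$ have $N+d-p<N$ coordinates, and each imposes $N$ independent affine conditions on $B$. So the $B$ that admit an invisible mode lie in a proper algebraic subset. Together with $f(z)=0$, this is a condition of codimension at least $N+1$ on the first jet of $f$ at $z=(u_*,0,\dots,0)$. By Lemma 1 with $\omega=u_*$, for almost every $\theta$ no steady point has an invisible mode.

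For such $\theta$, a nonzero null vector of $Y_K'(w)$ extends to a formal solution $e$ of the linearized equation. It satisfies $j^{n_0}e(0)\ne0$, and $Ce=0$ up to order $K$. This is a real solution of $P_K$ for the problem of Lemma 6. Lemmas 6, 2 and 1 exclude it for large $K$ and $D$ and almost every $\theta$.

Finally, an injective immersion of $J^K$ restricts to an embedding on each bounded open ball. A tubular neighborhood and a cutoff function give the left inverse. ∎

### 3.4 Failure with at Most $d$ Fields

**Theorem 3.** *Let $p\le d$ and $p<N$. For all $A$ outside a proper algebraic subset, the following holds for every smooth $f$, every uniform steady state $u_*$ and every $K$. There is no map $R$, Hölder continuous with exponent greater than $1/2$, such that $u=R(Y_K(j^Ku))$ for all jets near that of $u_*$.*

**Proof.** Let $Z_0\subset\mathbb C^{d+1}$ be the set where $\tau-A(\xi)$ is not injective on $\ker C$. Its only point with $\xi=0$ is the origin. The triples $(\xi,\tau,[a])$ with $\xi\ne0$ and $Ca=0$ form a variety of dimension $N+d-p$, and each imposes $N$ independent conditions on $A$. Hence $\dim Z_0\le d-p$ for all $A$ outside a proper algebraic subset. Fix such an $A$.

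Let $B$ come from the linearization at $u_*$, and consider the $N\times(N-p)$ matrix
$$\Big(\tau-A(\xi)-\sum_{|\alpha|\le\ell}s^{q-|\alpha|}B_\alpha\xi^\alpha\Big)\Big|_{\ker C},\qquad(s,\xi,\tau)\in\mathbb C^{d+2}.$$
The set where it is not injective contains the origin. Each component of this set has codimension at most $p+1$, by the height bound for maximal minors (Eagon and Northcott, 1962). Its dimension is thus at least $d+1-p>\dim Z_0$, so it contains a point with $s\ne0$. Rescaling to $s=1$ gives an invisible mode $(\xi,\tau,a)$.

Multiply $a$ by a scalar so that $\operatorname{Re}a\ne0$, and put $e=\operatorname{Re}(a\exp(\xi\cdot x+\tau t))$. This solves the linearized equation, and $Ce=0$. Let $w_\varepsilon$ be the $K$-jet of $u_*+\varepsilon e$ at the origin. Then
$$Y_K(w_\varepsilon)-Y_K(w_0)=O(\varepsilon^2),$$
while the value of $u$ changes by $\varepsilon\operatorname{Re}a$. ∎

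**Remark 1.** The obstruction occurs for genuine solutions. Suppose $f$ is analytic and $A(1,0,\dots,0)$ is invertible. Then (2) has Cauchy–Kovalevskaya form in $x_1$. Prescribe the Cauchy data of $u_*+\varepsilon e$ on $x_1=0$, and treat $\varepsilon$ as an extra variable. This gives a bounded family of solutions $u_*+\varepsilon e+O(\varepsilon^2)$ on a fixed window. Their observed fields differ from $Cu_*$ by $O(\varepsilon^2)$, together with all derivatives. Also, having a nondegenerate uniform steady state is an open condition on $\theta$, so perturbing the equation does not remove the obstruction.

### 3.5 Closed Equations and Error Bounds

**Corollary 1.** *Assume either (i) $p=1$, $f$ is a polynomial, and the conclusion of Theorem 1 holds, or (ii) the conclusion of Theorem 2 holds. Put $m=\lfloor K/q\rfloor+1$. For every bounded family of solutions there are an integer $L$ and maps $R,\Psi$ such that all members satisfy*
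$$u=R\Big((\partial_t^b\partial_x^\beta y)_{qb+|\beta|\le K}\Big),\qquad\partial_t^my=\Psi\Big((\partial_t^b\partial_x^\beta y)_{b<m,\ qb+|\beta|\le L}\Big). \tag{11}$$
*The maps are Hölder continuous in case (i) and smooth in case (ii).*

**Proof.** By (2), $\partial_t^my$ is a smooth function of $j^{qm}u$. In case (ii), Theorem 2 supplies $R$. Differentiating the first identity in $x$ expresses $j^{qm}u$ through derivatives of $y$ with $b<m$, and this gives $\Psi$.

In case (i), choose a closed ball $\mathcal B\subset J^K$ such that the concentric ball of half the radius contains all $K$-jets of the family. Write $u(w)$ for the zeroth-order entry of $w$. By Theorem 1 and the Łojasiewicz inequality (Bochnak et al., 1998, §2.6), there are $c_0>0$ and $\kappa\in(0,1]$ with
$$|u(w)-u(\tilde w)|\le c_0|Y_K(w)-Y_K(\tilde w)|^\kappa\qquad(w,\tilde w\in\mathcal B). \tag{12}$$
This defines a Hölder map $R$ on $Y_K(\mathcal B)$, which extends to the whole space.

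Choose $n$ with $n\kappa>qm$, and put $L=K+n$. Let $W$ consist of the entries of $Y_L$ with $b<m$. Take a compact semialgebraic subset of $J^L$ that contains all $L$-jets of the family and projects into the half ball.

Suppose $W(w)=W(\tilde w)$ for two points of this set, and let $v(x),\tilde v(x)$ be the corresponding Taylor polynomials. The derivatives of $x\mapsto Y_K(j^Kv(x))$ at $0$ of order at most $n$ are entries of $W(w)$. So (12) gives $|v(x)-\tilde v(x)|=O(|x|^{n\kappa})$, and $w,\tilde w$ agree up to order $qm$.

Hence $\partial_t^my$ is a function of $W$ on this set. A second application of the Łojasiewicz inequality shows that this function is Hölder continuous. ∎

In case (ii), an error $\varepsilon$ in the estimated derivatives therefore causes an error $O(\varepsilon)$ in the hidden fields. In the setting of Theorem 3, the worst-case error is at least of order $\sqrt\varepsilon$.

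### 3.6 A Fixed Equation and a Generic Sensor

**Theorem 4.** *Fix the evolution equation in (2). Assume that $\det A(\xi)\ne0$ for all real $\xi\neq0$, and that the smooth map $f$ has at most countably many uniform steady states. Observe the scalar $y=h(j^\ell u)$, where $h$ is a fixed smooth function plus a polynomial of degree at most $D$ with coefficient vector $\theta$.*

*There are $K$ and $D_0$, depending only on $d,N,\ell,q$, such that the following holds for $D\ge D_0$ and almost every $\theta$. If the readings of two solutions have the same derivatives of order at most $K$ at a point, then the solutions have the same $\ell$-jet there.*

**Proof.** Modify Problem I as follows. The coefficients of $F$ and $\tilde F$ become parameters, and ellipticity of $A$ joins the side condition. The free coefficients are those of the Taylor series $H,\tilde H$ of $h$ at $z,\tilde z$. The coincidence required is $H(\varphi)=\tilde H(\tilde\varphi)$.

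Suppose there is a generic solution, and let $u$ have the larger rank $r\ge1$. Now (6) holds with $\eta=0$, so $\det(\tau-A(\xi))$ vanishes on $\operatorname{Ch}\mathcal U$.

This polynomial does not vanish on all of $\Sigma$. That is clear if $\Sigma$ contains the $\tau$-axis. Otherwise $\Sigma$ contains a point $(\xi,0)$ with $\xi\in\mathbb F^d\setminus\{0\}$. The field $\mathbb F$ embeds in an iterated Laurent series field over $k$, so it can be ordered. By Tarski's transfer principle, $A$ remains elliptic over its real closure, and $\det A(\xi)\ne0$.

By Lemma 4 and $(*)$, $\mathcal U$ is small. The same argument shows that $\tilde{\mathcal U}$ is small; it is zero if $\tilde u$ is constant.

Put $\chi=((\delta_jH)(\varphi))_{j\in I}$, and define $\tilde\chi$ likewise. Varying the coincidence gives $\chi-\tilde\chi\in\mathcal U+\tilde{\mathcal U}$, so $\mathcal D(\chi-\tilde\chi)$ is small. Projection onto the indices that belong to $H$ maps this module onto $\mathcal D\chi$. But $\dim\mathcal D\chi=r$, by the proof of Lemma 3(1) and (2) with $H$ in place of $F_1$. This is a contradiction.

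Lemmas 2 and 1 now handle all pairs $z\ne\tilde z$ that are not both steady. There are only countably many steady pairs, and almost every $h$ separates all of them. ∎

## 4. Examples

### 4.1 Prototypical PDEs

In the FitzHugh–Nagumo system studied by Yuan et al. (2019), the hidden variable can be eliminated by hand. The equation $u_t=u_{xx}+g(u)-w$ gives $w=u_{xx}+g(u)-u_t$. Corollary 1 shows that an identity of this kind is typical, even with many hidden fields and no triangular structure.

The system $y_t=y_{xx}+w_{xx}-w$, $w_t=w_{xx}$ shows the obstruction in Theorem 3. It has the solution $y=0$, $w=e^{x+t}$, which no measurement of $y$ detects. By Theorem 1, almost every polynomial perturbation of high enough degree restores uniqueness. By Theorem 3, whose condition $\dim Z_0\le0$ holds here, no such perturbation allows Lipschitz reconstruction near a uniform steady state.

### 4.2 Coupled Complex Ginzburg–Landau Equations

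The model that Yuan et al. (2019) extract from a convection experiment has the form
$$\partial_ta_\pm\pm s\,\partial_xa_\pm=\alpha a_\pm+\beta\,\partial_x^2a_\pm+g|a_\pm|^2a_\pm+g'|a_\mp|^2a_\pm,$$
with complex $\alpha,\beta,g,g'$. It is a real system with $N=4$, $d=1$, $\ell=1$ and $q=2$. Rotating the phase of $a_-$ leaves $a_+$ unchanged. So this system belongs to the exceptional set of Theorem 1, and that set cannot be dropped.

Theorem 4 does apply. Suppose $\beta\ne0$, $g\ne g'$, and $\alpha$ is not a real multiple of $g$ or of $g+g'$. The principal part is then elliptic.

A uniform steady state with exactly one nonzero amplitude would satisfy $\alpha+g|a_\pm|^2=0$. One with two nonzero amplitudes would satisfy $|a_+|=|a_-|$ and $\alpha+(g+g')|a_+|^2=0$. Both are excluded, so zero is the only uniform steady state.

Hence almost every real polynomial sensor $h(a_\pm,\partial_xa_\pm)$ of high enough degree determines both complex amplitudes pointwise. The number of derivatives needed does not depend on the length of the cell.

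## 5. Conclusion and Discussion

For a generic translation-invariant system, one field determines the full local state of every smooth solution. For polynomial systems, that field also satisfies a local equation of finite order on bounded families, with no memory integral. For semilinear systems with a generic principal part and a uniform steady state, the threshold for smooth recovery of the hidden fields is $d+1$ observed fields.

The results have several limits.

- The constants $K$ and $D_0$ come from a compactness argument. We have no explicit bounds, and we do not know whether quadratic or cubic dictionaries suffice.
- The perturbations must involve first derivatives, because Lemma 4 needs $\ell\ge1$. Generic reaction terms $f(u)$ and generic sensors $h(u)$ are not covered.
- For $d\ge2$, isotropic diffusion violates Assumption 1. Such systems are covered by Theorems 1 and 4 but not by Theorem 2.
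- The closed equation (11) need not be sparse or polynomial, and we do not analyze the estimation of high derivatives from noisy samples.
- Theorem 3 concerns the hidden fields. It does not rule out a smooth closed equation for fewer than $d+1$ observed fields.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 1.** Let $\lambda\in\mathbb R^L$ and $\theta\in\mathbb R^T$. Take a $C^1$ cell decomposition of $B$ with the coordinates $\pi$ listed first (van den Dries, 1998, Chapter 7). It writes $B$ as a finite union of sets
$$\{(\pi,g(\pi,s)):\ \pi\in\Pi_0,\ s\in(0,1)^\rho\},$$
where $\Pi_0$ is a $C^1$ cell, $g$ is $C^1$, and $\rho<L-n$.

Locally in $\omega$, the solutions $\theta$ of $\lambda(\omega,\theta)=\lambda$ are parametrized by a smooth function of $(\omega,\lambda,\vartheta)$, with $\vartheta\in\mathbb R^{T-L}$. Substitute $\lambda=g(\pi(\omega),s)$ for those $\omega$ with $\pi(\omega)\in\Pi_0$. The exceptional $\theta$ are then covered by countably many Lipschitz images of subsets of $\mathbb R^{n+\rho+T-L}$. Since $n+\rho+T-L<T$, they form a null set. ∎

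**Proof of Lemma 2.** The sets in question are semialgebraic, by the Tarski–Seidenberg theorem. Suppose that for every $K$ there is a real $\pi^{(K)}$ for which the set has codimension at most $n$. After deleting a set $E_K$ of at most $n$ coordinates, its projection has nonempty interior.

The field $\mathbb Q(\pi^{(K)})$ is countable. So there is a real solution of $P_K$, with parameters $\pi^{(K)}$, in which the $\lambda_j^{(K)}$ with $j\notin E_K$ are algebraically independent over $\mathbb Q(\pi^{(K)})$. Here the free coefficients that do not occur in $P_K$ are also chosen independent.

Take the ultraproduct of these assignments along a nonprincipal ultrafilter on the integers $K$. It is an assignment in a real closed field. By Łoś's theorem it satisfies every $P_K$.

Let $E$ be the set of indices that lie in $E_K$ for most $K$, in the sense of the ultrafilter. Then $|E|\le n$. Suppose a polynomial in finitely many $\lambda_j$ with $j\notin E$, with coefficients in $\mathbb Z[\pi]$, vanishes in the ultraproduct. For most $K$, it vanishes at the $K$-th assignment and none of its variables is indexed by $E_K$. For those $K$, all its coefficients vanish at $\pi^{(K)}$. They therefore vanish in the ultraproduct.

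Thus $(\lambda_j)_{j\notin E}$ is algebraically independent over $\mathbb Q(\pi)$. This is a generic solution, contrary to the hypothesis. ∎
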